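\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Na}{\mathrm{Na}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp transition in the all-or-none law for the Morris--Lecar neuron with ion channel noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A type II neuron has no saddle and no deterministic threshold, so it is not clear that its spontaneous action potentials have a well defined rate or size. We answer this question for the Morris--Lecar model with fast sodium channels and $M$ potassium channels, in the joint limit of weak channel noise and slow potassium kinetics (rate $\beta\to0$, but not exponentially fast in $M$). We assume a cubic voltage nullcline, a resting state on its lower branch, no fixed point on its upper branch, and a unique optimal point of escape. If $\beta\log M$ tends to a limit below an explicit constant $\mu_c$, the amplitudes have a gap. All detection levels in the gap give asymptotically the same stationary firing rate, and the spikes have a single limiting amplitude, which we compute. Above $\mu_c$ the gap is closed. Any two levels in the range of action potentials then give rates whose ratio diverges, at a speed that we determine. For a type I neuron the same theorem holds with $\mu_c=\infty$.
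\end{abstract}

\section{Introduction}
The Morris--Lecar (ML) model \cite{ML} describes a patch of excitable membrane by its voltage $v$ and the fraction $w$ of open potassium channels. Such a model is expected to explain the all-or-none law: the membrane either fires a spike of standard size or stays near rest. For a type I neuron the explanation is a saddle, whose stable manifold separates the two outcomes. A type II neuron has only one fixed point. Its response depends continuously on the stimulus, and every intermediate amplitude occurs, although only in a narrow window of stimuli \cite{FitzHugh,Cole}. When the potassium channels are slow, the intermediate responses are canards, which follow the repelling branch of the voltage nullcline.

Random gating of the channels causes spikes with no stimulus at all. For these, the narrowness of the window explains nothing. Weak noise produces a rare event in the cheapest way, and the cheapest way to fire is to arrive exactly on the repelling branch. It is therefore not evident that a type II neuron has a spontaneous firing rate, as opposed to a different rate for each voltage level used to detect a spike.

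This problem was raised by Newby, Bressloff and Keener \cite{NBK} and studied in detail by Newby \cite{Newby}. Their computations of most probable paths show that type II spikes pass through a bottleneck that behaves like a saddle, and that beyond it the quasipotential is nearly flat. They proposed a level curve of the quasipotential as a threshold. The amplitude remained undetermined, because many paths across the flat region have almost the same action.

The goal of this paper is to decide when the all-or-none law holds for spontaneous spikes. Let $\eps$ be the noise strength, proportional to $1/M$, and let $\beta$ be the rate constant of the potassium channels. We let both tend to zero, with $\eps\log\beta\to0$ and $\beta\log(1/\eps)\to\mu\in[0,\infty]$, under the assumptions on the nullclines and on the barrier listed in Section \ref{sec:model}. Let $\nu(\theta)$ be the stationary rate of excursions that reach the voltage $\theta$. For two levels $\theta_1<\theta_2$ in the range of action potentials, we find an explicit integral $\Lambda_{12}$ along the repelling branch such that
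\[
\frac{\nu(\theta_1)}{\nu(\theta_2)}\to1\quad\text{if }\Lambda_{12}>\mu,
\qquad
\log\frac{\nu(\theta_1)}{\nu(\theta_2)}=\frac1\eps\,e^{-(\Lambda_{12}+o(1))/\beta}\to\infty\quad\text{if }\Lambda_{12}<\mu .
\]
In a type II neuron $\Lambda_{12}$ is bounded by a finite constant $\mu_c$. The all-or-none law then holds if $\mu<\mu_c$ and fails otherwise. It is noise that gives such a neuron its threshold, and making the noise too weak removes it.

The mechanism is simple. Measure time in units of the local repulsion rate. A trajectory that is going to fire approaches the repelling branch exponentially. It needs time $\frac12\log(1/\eps)$ to come within the noise scale $\sqrt\eps$, and as long again to leave. Meanwhile it is carried along the branch. If the branch ends before this time has passed, the neuron never makes a choice between firing and not firing.

The difficulty is that the rates being compared are exponentially small and have the same limiting exponent. A large deviation principle cannot separate them. We avoid computing them. Instead we follow the trajectory through a geometric sequence of distances from the branch, and at each distance we use an estimate whose error is small on that scale.

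Several ingredients have precedents. The barrier with $w$ frozen was computed by Keener and Newby \cite{KN}, and the case of potassium noise alone is treated in \cite{NBK}. Escape over a slowly varying barrier, away from any saddle, is familiar from \cite{BBZ,Borner,Berglund}, and a ghost separatrix for the FitzHugh--Nagumo model was proposed in \cite{Khovanov}. The logarithmic duration of a conditioned passage over a true barrier is known for diffusions \cite{Day,Cerou}. The effect of noise on trajectories that are already near a threshold or a canard is studied in \cite{LecarNossal,BG,Sowers,BL}. Our test functions are perturbed test functions in the sense of \cite{FK}, built from the Perron eigenvalue used in \cite{Newby}. To our knowledge, the transition at $\mu_c$, the amplitude law and the formula for the ratio of rates are new.

Section \ref{sec:model} defines the model and states the assumptions. Section \ref{sec:paths} analyzes the paths that lead to a spike. The main theorem is stated and proved in Section \ref{sec:results}, where it is also specialized to the two types of excitability. The appendices contain the estimates that are needed away from the repelling branch.

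\section{The stochastic model and its slow geometry}\label{sec:model}
We use the model of \cite{KN,NBK,Newby}. With $n$ of $N$ sodium channels and a fraction $w$ of $M$ potassium channels open, the voltage obeys
\begin{equation}\label{eq:model}
\dot V=\frac nN f_{\Na}(V)+wf_{\K}(V)+f_{\leak}(V)+I_{\app},\qquad f_i(v)=g_i(v_i-v),\quad g_i>0 .
\end{equation}
Each sodium channel opens at rate $a(V)/\eps$ and closes at rate $1/\eps$. Each potassium channel opens at rate $\beta a_{\K}(V)$ and closes at rate $\beta b_{\K}(V)$. Here
\[
a(v)=e^{4(\gamma_{\Na}v+\kappa_{\Na})},\qquad a_{\K}(v)=1/b_{\K}(v)=e^{\gamma_{\K}v+\kappa_{\K}},\qquad \gamma_{\Na},\gamma_{\K}>0,
\]
and $M=1/(\varphi\eps)$. The number $N\ge1$, the constant $\varphi>0$ and all parameters other than $\eps$ and $\beta$ are fixed. Limits are taken along any sequence with
\begin{equation}\label{eq:limit}
\eps\to0,\qquad\beta\to0,\qquad\eps\log\beta\to0,\qquad\beta\log(1/\eps)\to\mu\in[0,\infty].
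\end{equation}
The letters $C,c$ denote positive constants that do not depend on $\eps$ or $\beta$.

Put $x_\infty=a/(1+a)$ and $w_\infty=a_{\K}/(a_{\K}+b_{\K})$. The averaged equations are $\dot v=f$, $\dot w=\beta g$, where
\begin{align*}
f(v,w)&=x_\infty f_{\Na}+wf_{\K}+f_{\leak}+I_{\app}=g_{\K}(v-v_{\K})(\omega(v)-w),\\
g(v,w)&=(a_{\K}+b_{\K})(w_\infty(v)-w).
\end{align*}
The first line defines the voltage nullcline $w=\omega(v)$.

\medskip\noindent\textbf{(A1)} We have $v_{\K}<v_{\leak}+I_{\app}/g_{\leak}<v_{\Na}$, so that $V$ stays in $[v_{\K},v_{\Na}]$. There are $v_L<v_R$ in $(v_{\K},v_{\Na})$ with $\omega'>0$ on $(v_L,v_R)$ and $\omega'<0$ outside $[v_L,v_R]$. The heights $w_L=\omega(v_L)$ and $w_R=\omega(v_R)$ satisfy $w_R<1$.

\medskip
The lower, middle and upper branches of the nullcline are written $v_-(w)<v_0(w)<v_+(w)$. We set $v_0(w)=v_R$ for $w\ge w_R$. We allow $w_L<0$, and put $w_L^+=\max(w_L,0)$.

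\medskip\noindent\textbf{(A2)} We have $w_\infty(v_L)>w_L$ and $w_\infty(v_R)>w_R$. Thus the upper branch has no fixed point and the lower branch has exactly one, the resting state $(v_r,w_r)$. We require $w_r<w_R$. Either the middle branch has no fixed point (\emph{type II}), or the first zero $v_s$ of $w_\infty-\omega$ in $(v_L,v_R)$ is simple (\emph{type I}).

\medskip
In type I, $(v_s,w_s)$ with $w_s=\omega(v_s)>w_r$ is a saddle. Put $w_e=w_s$ in type I and $w_e=w_R$ in type II. Then $g>0$ on the middle branch below $w_e$.

Let $I_0=f-x_\infty f_{\Na}$ and $I_N=I_0+f_{\Na}$ be the currents with all sodium channels closed and open. Where $f\le0$ and $v<v_{\Na}$ we have $I_0<0$, and we define
\[
\bar p(v,w)=N\Bigl(\frac a{I_0}+\frac1{I_N}\Bigr)=\frac{N(1+a)f}{I_0I_N}\quad\text{if }I_N>0,\qquad \bar p=\infty\quad\text{otherwise}.
\]
This function is nondecreasing in $w$. It is finite between the lower and middle branches for $w\le w_R$, because $I_N$ decreases in $v$ and is positive on the middle branch. The costs of a sodium and of a potassium fluctuation are
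\[
U(v,w)=\int_{v_-(w)}^v\bar p(u,w)\,du,\qquad
\Phi(w)=\frac1\varphi\int_{w_r}^w\log\frac{u\,b_{\K}(v_-(u))}{(1-u)\,a_{\K}(v_-(u))}\,du .
\]
Note that $\Phi'$ has the sign of $w-w_r$. Let $W(w)=\Phi(w)+U(v_0(w),w)$ for $w_L^+\le w\le w_r$, and let $W_*=\min W$. The second term of $W$ has a bounded positive derivative, which tends to zero at $w_L$ if $w_L\ge0$. Also $\Phi'\to-\infty$ as $w\to0$. Hence $W'<0$ near $w_L^+$ and $W'(w_r)>0$, and every minimizer is interior.

\medskip\noindent\textbf{(A3)} The minimizer $w_b$ of $W$ is unique.

\medskip
This excludes at most countably many values of $\varphi$, since $W_*$ is concave in $1/\varphi$ and $\Phi$ is strictly monotone on $[w_L^+,w_r]$. We call $(v_0(w_b),w_b)$ the \emph{bottleneck}. Let $v_*$ be the largest voltage in the potential well
\[
\{(v,w):\ w_L^+\le w\le w_r,\ \ v_-(w)\le v\le v_0(w),\ \ \Phi(w)+U(v,w)\le W_*\}.
\]
Then $v_0(w_b)\le v_*<v_0(w_r)$. The \emph{range of action potentials} is the interval $(v_*,v_+(w_b))$.

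Let $\lambda(w)=\partial_vf(v_0(w),w)>0$. The total repulsion along the middle branch, starting from the bottleneck, is
\begin{equation}\label{eq:Lambda}
\Lambda(w)=\int_{w_b}^w\frac{\lambda(u)}{g(v_0(u),u)}\,du,\qquad \mu_c=\Lambda(w_e).
\end{equation}
In type II, $\mu_c<\infty$. In type I, $\mu_c=\infty$ and we put $\Lambda(w)=\infty$ for $w\ge w_s$.

The process is Feller on a compact space, so it has a stationary law. Fix any one. For $\theta>v_L$, let $\nu(\theta)$ be the mean number per unit time of upcrossings of $[v_L,\theta]$ by the stationary voltage. The \emph{amplitude} of such an excursion is the maximum of $V$ before the next return to $v_L$. Among the excursions that reach $\theta$, the proportion with amplitude at least $\theta'>\theta$ is $\nu(\theta')/\nu(\theta)$.

\section{Paths that lead to a spike}\label{sec:paths}

\subsection{Test functions of WKB form}
Let $z(v,p)$ be the unique solution of $pf_{\Na}(v)/N=a(v)(e^z-1)+1-e^{-z}$, and define
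\begin{align*}
H(v,w,p)&=pI_0+Na(e^z-1)=pf+2Nx_\infty(\cosh z-1),\\
h(v,w,p)&=\varphi^{-1}\bigl[a_{\K}(1-w)(e^{\varphi p}-1)+b_{\K}w(e^{-\varphi p}-1)\bigr].
\end{align*}
Both are strictly convex in $p$ for $v<v_{\Na}$, and both vanish at $p=0$. If $f<0$, then $H<0$ for $0<p<\bar p$ and $H>0$ for $p>\bar p$. If $f\ge0$, then $H>0$ for $p>0$. The second zero of $h(v_-(w),w,\cdot)$ is $\Phi'(w)$. For small $p$,
\begin{equation}\label{eq:quad}
H=fp+d(v)p^2+O(p^3),\qquad d=\frac{af_{\Na}^2}{N(1+a)^3}.
\end{equation}
For a function $S$, put
\[
\Psi_S=\exp\{S/\eps+n\,z(V,S_v)\}.
\]
If $S_v$ is bounded, this is within a constant factor of $e^{S/\eps}$. We write $\LL\Psi$ for the drift of $\Psi$ in Dynkin's formula.

\begin{lemma}\label{lem:test}
If $S$ and $S_v$ are Lipschitz in $(v,w)$, then $\eps\LL\Psi_S/\Psi_S=H(v,w,S_v)+O(\eps+\beta)$. If $S$ depends only on $w$ and $S'$ is Lipschitz, then $\eps\LL\Psi_S/\Psi_S=\beta\,[h(v,w,S')+O(\eps)]$.
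\end{lemma}

\begin{proof}
The flow and the sodium jumps contribute
\[
S_v\Bigl(I_0+\frac nNf_{\Na}\Bigr)+(N-n)a(e^z-1)+n(e^{-z}-1)+\eps n\dot z .
\]
The definition of $z$ cancels the terms proportional to $n$, except the last, and leaves $H+O(\eps)$. Potassium jumps occur at rate $O(\beta/\eps)$ and change $\Psi_S$ by a bounded factor. In the second case $z=0$ and the factor is $e^{\pm\varphi S'+O(\eps)}$.
\end{proof}

\subsection{The bottleneck}\label{sec:bottleneck}
Fix $\theta_0\in(v_*,v_0(w_r))$. If $w_L\ge0$, choose $w_1\in(w_L,w_b)$ with $\Phi(w_1)>W_*$. If $w_L<0$, put $w_1=-1$. For small $r>0$ let
\[
\mathcal D=\{w>w_1,\ v<\min(v_0(w)-r,\theta_0)\}.
\]
The \emph{gate} is the part of the boundary where $v=v_0(w)-r$ and $|w-w_b|\le\delta_g$, for a small $\delta_g>0$. Let $\mathcal R$ be a small neighborhood of the resting state. An \emph{attempt} begins at the first exit from $\mathcal D$ after a visit to $\mathcal R$, and ends at the next visit to $\mathcal R$. We ignore overshoots of order $\eps$ caused by potassium jumps. They change our test functions only by bounded factors.

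\begin{proposition}\label{prop:global}
There are $c_0,C>0$ such that, for all small $r$, every $\kappa>0$ and all small enough $\mathcal R$, the following hold for small $\eps$.
\begin{enumerate}
\item[(i)] From any state, the time to reach $\mathcal R$ exceeds $ke^{\kappa/\eps}$ with probability at most $e^{-k/\eps}$, for $k=1,2,\dots$.
\item[(ii)] For $t\ge1$, the mean number of attempts in $[0,t]$ is at most $te^{-(W_*-Cr^2-\kappa)/\eps}$. The mean number that do not begin at the gate is at most $te^{-(W_*+c_0)/\eps}$.
\item[(iii)] For each fixed $\theta\in(v_L,v_+(w_b))$, $\nu(\theta)\ge e^{-(W_*+\kappa)/\eps}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:barrier}.

\subsection{Passage along the repelling branch}\label{sec:strip}
Fix a compact interval $J\subset(w_L^+,w_e)$ with $w_b$ in its interior. By Fenichel's theorem \cite{Fenichel}, the averaged equations have a locally invariant curve $v=\Gamma(w)$ over $J$, with $\Gamma=v_0+O(\beta)$ and with $\Gamma',\Gamma''$ bounded uniformly in $\beta$. We introduce a normalized distance and a clock,
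\[
Y=q(w)\,(V-\Gamma(w)),\quad q(w)=\Bigl(\frac{\lambda(w)}{2d(v_0(w))}\Bigr)^{1/2},\qquad A_t=\int_0^t\lambda(w_s)\,ds .
\]
All times in this subsection are read on the clock $A$. If $w$ leaves $J$, we continue $Y$ as the diffusion $dY=Y\,dA+\sqrt\eps\,dB_A$, with $B$ an independent Brownian motion. This convention only serves to make $Y$ defined for all times.

Let $\sigma$ be the exit time from the strip $|Y|<y_1$, where $y_1<1$ is small. We compare the events
\[
\sE_T=\{\sigma\le T,\ Y(\sigma)>0\},\qquad \sF_T=\sE_T\cup\{\sigma>T\}.
\]
On $\sE_T$ the neuron has fired by time $T$. On $\sF_T$ it has not yet fallen back.

Let $S(Y,A)$ satisfy $|S_Y|\le10y_1$, with $S_{YY}$ bounded. Inside the strip,
\begin{equation}\label{eq:local}
\begin{gathered}
\frac{\eps\LL\Psi_S}{\lambda\Psi_S}=S_A+YS_Y+\tfrac12S_Y^2+\mathcal E,\\
|\mathcal E|\le\eta\,(|YS_Y|+S_Y^2)+C\eps\,(|S_Y|+|S_{YA}|+\|S_{YY}\|_\infty),
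\end{gathered}
\end{equation}
where $\eta=Cy_1$ and $\beta\le y_1$. To see this, put $p=S_Y$ and repeat the proof of Lemma \ref{lem:test}. By \eqref{eq:quad}, the flow and the sodium jumps give $\lambda S_A+qfp+\frac12\lambda p^2(1+O(y_1))$. The potassium jumps give $\beta gY_wp+O(\beta p^2)$. The other terms, including $\eps n\dot z$, have the form of the second error in \eqref{eq:local}. Invariance of $\Gamma$ means that $f-\beta\Gamma'g$ vanishes at $V=\Gamma(w)$. Hence $qf+\beta gY_w=\lambda Y(1+O(y_1))$, with no additive error. For the continued diffusion, \eqref{eq:local} holds with $\Psi_S=e^{S/\eps}$, and switching to this function costs a bounded factor.

The estimates below are uniform in the initial state, so they can be applied at stopping times.

\begin{lemma}\label{lem:envelope}
Let $0<x\le4y_1$ and $\Delta\in\{1,\infty\}$. Outside an event of probability
\[
C\exp\Bigl\{-\frac{(1-C\eta)\,x^2}{(1-e^{-2\Delta})\,\eps}\Bigr\},
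\]
we have, for all $A\le\sigma\wedge\Delta$,
\[
Y(A)<(Y(0)+x)e^{(1+\eta)A}\ \text{ if }Y(0)+x>0,\qquad Y(A)<(Y(0)+x)e^{(1-\eta)A}\ \text{ otherwise}.
\]
The same holds for $-Y$.
\end{lemma}

\begin{proof}
Take $S=p_AY$ with $p_A=p\exp\{-A-\eta\int_0^A\sgn Y\}$ and $p=2x/(1-e^{-2\Delta})$. The derivation of \eqref{eq:local} allows this adapted coefficient. We have $S_A+YS_Y=-\eta p_A|Y|$, which absorbs the error $\eta|YS_Y|$. Hence $\Psi_S\exp\{-\eps^{-1}\int[(\frac12+\eta)p_A^2+C\eps p_A]\,dA\}$ is a supermartingale. Since $\int_0^\Delta p_A^2\,dA\le\frac12(1+C\eta)(1-e^{-2\Delta})p^2$, Doob's inequality gives the stated bound for the probability that $p_AY/p$ reaches $Y(0)+x$. Finally, $p/p_A$ lies between $e^{(1-\eta)A}$ and $e^{(1+\eta)A}$.
\end{proof}

Call a pair $(\rho,T)$ \emph{$K$-admissible} if $\rho\ge K\sqrt\eps$ and $T\ge K+(1+2\eta)\log(1/\rho)$.

\begin{lemma}\label{lem:crude}
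For each $\alpha\in(0,1)$ there is $K$ such that, if $y_1$ is small enough and $(\rho,T)$ is $K$-admissible,
\begin{align}
\PP(\sF_T)&\le e^{-(1-\alpha)\rho^2/\eps}&&\text{when }Y(0)\le-\rho,\label{eq:upper}\\
\PP(\sE_T)&\ge e^{-(1+\alpha)\rho^2/\eps}&&\text{when }Y(0)\ge-\rho\ge-y_1/2.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:envelope} with $x=\rho-e^{-(1-\eta)T}\ge\rho(1-e^{-K/2})$. Outside the exceptional event, $Y\le-e^{(1-\eta)(A-T)}$, so $Y$ exits downward before $T$. This gives \eqref{eq:upper}.

For \eqref{eq:lower}, take $S=\rho^2\phi(Y/\rho)$ with $\phi'(u)=2\max(-u,0)+\alpha/4$. Then $u\phi'+\frac12\phi'^2\ge\alpha^2/32$. By \eqref{eq:local}, $\Psi_S\exp\{-\alpha^2\rho^2A/64\eps\}$ is a submartingale while $-2\rho<Y<\alpha\rho$. Stop it on leaving this interval or at time $K_1=200/\alpha^2$. Exits at $-2\rho$ and paths stopped at $K_1$ account for at most half of its initial value when $K$ is large. Since $\phi(\alpha)-\phi(-1)\le1+\alpha/2$, we obtain
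\begin{equation}\label{eq:push}
\PP(Y\ge\alpha\rho\text{ at some time }A\le K_1)\ge c\,e^{-(1+\alpha/2)\rho^2/\eps}.
\end{equation}
From there, Lemma \ref{lem:envelope} for $-Y$ with $x=\alpha\rho/2$ shows that $Y\ge\frac12\alpha\rho e^{(1-\eta)A}$ until $\sigma$, with probability at least $\frac12$. Then $\sE_T$ occurs if $K$ is large.
\end{proof}

The errors in Lemma \ref{lem:crude} are far too large to compare $\sE_T$ with $\sF_T$ directly. They are small enough to determine how the trajectory moves on the scale $\rho$. Fix a small $\chi>0$. A \emph{step} is a time interval of length one. A step that starts at $Y=-\rho$ is \emph{good} if $Y$ stays in the strip and ends in $-\rho\,[e^{-1-\chi},e^{-1+\chi}]$.

\begin{lemma}\label{lem:step}
There are $c,K>0$, depending on $\chi$, with the following property when $y_1$ is small enough. If $Y(0)=-\rho\ge-y_1/2$ and $(\rho,T)$ is $K$-admissible, then
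\[
\PP(\sF_T\text{ and the first step is not good})\le e^{-c\rho^2/\eps}\,\PP(\sE_T).
\]
\end{lemma}

\begin{proof}
We measure exponents in units of $\rho^2/\eps$. An exit downward during the step is incompatible with $\sF_T$. By Lemma \ref{lem:envelope} with $\Delta=1$, reaching $Y\ge0$ during the step has exponent at least $(1-C\eta)/(1-e^{-2})>1$. Otherwise write $Y(1)=-u\rho$. If $u\ge2$, the exponent of $\sF_T$ from then on is at least $4(1-\alpha)$, by \eqref{eq:upper}.

Divide $[0,2]$ into intervals of length at most $\alpha$. For each interval, bound the step by Lemma \ref{lem:envelope} and the remainder of the path by \eqref{eq:upper}, or by $1$ if $u\le\alpha$. Up to an error $O(\alpha+\eta)$, the total exponent is at least
\[
\frac{(1-u/e)^2}{1-e^{-2}}+u^2=1+\frac{(u-1/e)^2}{1-e^{-2}} .
\]
For a step that is not good, this exceeds $1+3c$ for some $c=c(\chi)>0$. Choose $\alpha$ and $\eta$ much smaller than $c$, then $K$ large, and compare with \eqref{eq:lower}.
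\end{proof}

\begin{proposition}\label{prop:local}
Let $0<\zeta<1/4$, let $y_1$ be small enough, and fix $y'\in(0,y_1/2)$. Put $L=\log(1/\eps)$ and let $T\to\infty$. The following hold for small $\eps$, uniformly over initial states with $-y_1/2\le Y(0)\le-y'$.
\begin{enumerate}
\item[(i)] If $T\ge(1+\zeta)L$, then $\PP(\sF_T)\le(1+o(1))\,\PP(\sE_T)$.
\item[(ii)] If $T\le(1-\zeta)L$, then $\PP(\sF_T)\le\exp\{\eps^{-1}e^{-(1-\zeta)T}\}\,\PP(\sE_T)$.
\item[(iii)] If $T\le(1-\zeta)L$ and $T^-=(1-\zeta)T$, then both $\PP(\sF_T)/\PP(\sF_{T^-})$ and $\PP(\sE_{T^-})/\PP(\sE_T)$ are at most $\exp\{-\eps^{-1}e^{-T}\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\chi=\zeta/20$ and $\eta\le\chi$. Take $K$ large enough for Lemma \ref{lem:step}, and for Lemma \ref{lem:crude} with $\alpha=1/2$. Write $\rho_j=-Y(j)$. After $j$ good steps,
\[
y'e^{-(1+\chi)j}\le\rho_j\le e^{-(1-\chi)j}.
\]
Therefore $(\rho_j,T-j)$ is $K$-admissible as long as $j\le(1-3\chi)T/2$ and $\rho_j\ge K\sqrt\eps$.

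Suppose we follow the steps up to a stopping index $k\le(1-3\chi)T/2$, and that $\rho_j\ge\underline\rho\ge K\sqrt\eps$ for $j<k$ along good steps. Let $\sG$ be the event that all $k$ steps are good. Apply Lemma \ref{lem:step} at the first step that is not good. Since the $\rho_j$ decrease geometrically, summing over that step gives
\begin{equation}\label{eq:tube}
\PP(\sF_T\setminus\sG)\le\mathbb E\Bigl[1_{\sE_T}\sum_{j<k}1_{\{\text{first $j$ steps good}\}}e^{-c\rho_j^2/\eps}\Bigr]\le Ce^{-c\underline\rho^2/\eps}\,\PP(\sE_T).
\end{equation}

(i) Fix $K'\ge K$ and let $k$ be the first index with $\rho_k\le K'\sqrt\eps$. On good steps $k\le1+L/(2-2\chi)\le(1-3\chi)T/2$. The time that remains is at least $(1+2\eta)L/2+\chi T$. By \eqref{eq:lower}, the conditional probability of $\sE_T$ at time $k$ is at least $e^{-2K'^2}$.

We claim that the conditional probability of $\{\sigma>T\}$ tends to zero. Fix $K''\ge K$. By repeated use of \eqref{eq:push} with $\rho=K''\sqrt\eps$, the process $|Y|$ reaches $K''\sqrt\eps/2$ within time $\chi T/2$, with probability tending to one. By Lemma \ref{lem:envelope} it then leaves the strip within a further time $(1+2\eta)L/2$, except with probability $Ce^{-cK''^2}$. As $K''$ is arbitrary, the claim follows. Together with \eqref{eq:tube} it gives
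\[
\PP(\sF_T\setminus\sE_T)\le\bigl[Ce^{-cK'^2}+o(1)\,e^{2K'^2}\bigr]\PP(\sE_T).
\]
Now let $K'\to\infty$.

(ii) Let $k=\lfloor(1-3\chi)T/2\rfloor$. On $\sG$ we have $\underline\rho\le\rho_k\le\overline\rho$, where
\[
\underline\rho^2=y'^2e^{-(1-2\chi)T},\qquad \overline\rho^2=e^{2-(1-4\chi)T}.
\]
Here $\underline\rho^2\gg e^{-T}\gg\eps$. By \eqref{eq:tube} and $\sE_T\subset\sF_T$, we have $\PP(\sF_T)\le2\PP(\sF_T\cap\sG)$. Lemma \ref{lem:crude} at time $k$ then gives
\begin{equation}\label{eq:mid}
e^{-2\overline\rho^2/\eps}\,\PP(\sG)\le\PP(\sE_T)\le\PP(\sF_T)\le2e^{-\underline\rho^2/2\eps}\,\PP(\sG).
\end{equation}
This proves (ii).

(iii) Keep the same $k$, and put $x=\frac14y_1e^{-(1+\eta)(T^--k)}$. Since $T^--k\le(\frac12-\zeta+2\chi)T$, we have $x\gg\overline\rho$. Apply Lemma \ref{lem:envelope} to $Y$ and to $-Y$ at time $k$. Given $\sG$, the process leaves the strip by time $T^-$ with probability at most $Ce^{-x^2/2\eps}$. Hence $\PP(\sF_{T^-})\ge\frac12\PP(\sG)$, and the first bound follows from \eqref{eq:mid}. Also, by \eqref{eq:tube} and \eqref{eq:mid},
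\[
\PP(\sE_{T^-})\le\PP(\sF_T\setminus\sG)+Ce^{-x^2/2\eps}\,\PP(\sG)\le Ce^{-c\underline\rho^2/\eps}\,\PP(\sE_T).\qedhere
\]
\end{proof}

\section{Results}\label{sec:results}
\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and take the limit \eqref{eq:limit}. Let $v_*<\theta_1<\theta_2<v_+(w_b)$, and put
\[
\Lambda_{12}=\Lambda\bigl(\min\{\omega(\theta_1),\omega(\theta_2)\}\bigr).
\]
\begin{enumerate}
\item[(a)] We have $\eps\log\nu(\theta_i)\to-W_*$. The proportion of upcrossings of $[v_L,\theta_i]$ that pass through any fixed neighborhood of the bottleneck tends to one. If $\theta>v_+(w_b)$, then $\nu(\theta)/\nu(\theta_i)\to0$.
\item[(b)] If $\Lambda_{12}>\mu$, then $\nu(\theta_1)/\nu(\theta_2)\to1$. In type I this also holds for $\mu=\infty$ when $v_s<\theta_1<\theta_2<v_+(w_s)$.
\item[(c)] If $\Lambda_{12}<\mu$, then
\[
\log\frac{\nu(\theta_1)}{\nu(\theta_2)}=\frac1\eps\exp\Bigl\{-\frac{\Lambda_{12}+o(1)}\beta\Bigr\}\longrightarrow\infty .
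\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Reduction to the gate.} Take $\theta_0<\theta_1$ in Section \ref{sec:bottleneck}. Apart from an initial period, every upcrossing is completed during an attempt. The speed $|\dot V|$ is bounded, so an attempt of duration $t$ contains at most $1+Ct$ upcrossings. Proposition \ref{prop:global} therefore gives the limit of $\eps\log\nu(\theta_i)$, since $r$ and $\kappa$ are arbitrary.

For the other statements, the constants are chosen in this order: the interval $J$; then $y_1$ and $\delta_g$; then a noise tolerance $\delta$; then $r$; finally $\kappa$ and $\mathcal R$. Call an attempt \emph{regular} if it begins at the gate and the noise is $\delta$-small throughout, in the sense of Appendix \ref{app:noise}. By Lemma \ref{lem:noise} and Proposition \ref{prop:global}(i), an attempt from the gate is irregular with probability at most $e^{-c_1/\eps}$, where $c_1$ does not depend on $r$ or on small $\kappa$. Choose $r$ and $\kappa$ small compared with $c_0$ and $c_1$. By Proposition \ref{prop:global}(i),(ii) and the Cauchy--Schwarz inequality, irregular attempts contribute
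\begin{equation}\label{eq:err}
O\bigl(e^{-(W_*+c)/\eps}\bigr)=o(\nu(\theta_2))
\end{equation}
to each rate. Lemma \ref{lem:paths}(c), with $w'=w_b-2\delta_g$, shows that a regular attempt completes at most one upcrossing, which contains its starting point. It also shows that a regular attempt stays below any given $\theta>v_+(w_b)$ if $\delta_g$ and $\delta$ are small. This proves (a).

\emph{Amplitudes and exit times.} Fix $w^0\in(w_b,w_e)$, interior to $J$, and put $T=\Lambda(w^0)/\beta$. The estimates of Section \ref{sec:strip} apply from the gate, where $Y(0)\in[-Cr,-r/C]$. During a regular attempt, while $A\le\sigma\wedge T$, the smoothed fraction $\bar w$ of Appendix \ref{app:noise} satisfies
\[
\frac{d\bar w}{dA}=\beta\Bigl[\frac{g(v_0(\bar w),\bar w)}{\lambda(\bar w)}+O(y_1+\delta)\Bigr],
\qquad\text{so}\qquad \Lambda(\bar w)=\beta A+O(\delta_g+y_1+\delta).
\]
In particular $w$ stays in $J$. By Lemma \ref{lem:paths}, the amplitude of a regular attempt satisfies the following bounds, up to an error that we can make as small as we wish.
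\begin{itemize}
\item On $\sE_T$ it is at least $v_+(w^0)$. The exit is upward and occurs at $w\le w^0$, so part (b) of the lemma applies.
\item On $\sF_T$ it is at least $v_0(w^0)$. Either $\sE_T$ occurs or the path is still in the strip at $w=w^0$.
\item Off $\sF_T$ it is at most $v_0(w^0)$. The exit is downward, and part (a) applies.
\item Off $\sE_T$ it is at most $v_+(w^0)$. Either the previous case occurs or part (c) applies at time $T$.
\end{itemize}
Let $t=e^{(W_*+1)/\eps}$, so that the two ends of $[0,t]$ contribute negligibly to the rates. Let $\mathcal M(dx)$ be the mean number of attempts in $[0,t]$ that begin at the gate in the state $dx$, divided by $t$. Put $E(T)=\int\PP_x(\sE_T)\,\mathcal M(dx)$ and $F(T)=\int\PP_x(\sF_T)\,\mathcal M(dx)$. For finitely many given levels $\theta>\theta_0$ and values $w^0$, we obtain, up to errors of size \eqref{eq:err},
\begin{equation}\label{eq:sandwich}
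\begin{aligned}
\nu(\theta)&\ge E(T)\ \text{ if }\theta<v_+(w^0),&\qquad \nu(\theta)&\le E(T)\ \text{ if }\theta>v_+(w^0),\\
\nu(\theta)&\ge F(T)\ \text{ if }\theta<v_0(w^0),&\qquad \nu(\theta)&\le F(T)\ \text{ if }\theta>v_0(w^0).
\end{aligned}
\end{equation}
The inequalities of Proposition \ref{prop:local} are uniform over the gate, so they hold for $E$ and $F$.

\emph{Proof of (b).} Choose $w^0$ with $\mu<\Lambda(w^0)<\Lambda_{12}$. Then $v_0(w^0)<\theta_1<\theta_2<v_+(w^0)$, and $T\ge(1+\zeta)L$ for some $\zeta>0$. By \eqref{eq:sandwich} and Proposition \ref{prop:local}(i), $\nu(\theta_1)\le(1+o(1))\nu(\theta_2)$. The reverse inequality is trivial.

For the statement about type I, choose $v'\in(v_s,\theta_1)$ so close to $v_s$ that $w_\infty(v')<\omega(v')<\omega(\theta_2)$. When a regular attempt first reaches $v'$, we have $\bar w\le w_\infty(v')$. By Lemma \ref{lem:paths}(b) it then reaches $\theta_2$.

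\emph{Proof of (c).} We have $0<\Lambda_{12}<\mu_c$. Choose $\Lambda(w^0)$ slightly below $\Lambda_{12}$, and $\zeta$ small. Then \eqref{eq:sandwich} and Proposition \ref{prop:local}(ii) give the upper bound on the ratio.

For the lower bound, choose $\Lambda_{12}<\Lambda(w^-)<\Lambda(w^0)<\mu$, with $\Lambda(w^0)$ close to $\Lambda_{12}$ and $\Lambda(w^-)=(1-\zeta)\Lambda(w^0)$. Taking $\zeta$ small, we have $T\le(1-\zeta)L$. If $\omega(\theta_1)\le\omega(\theta_2)$, then $\theta_1<v_R$, and we can arrange that $\theta_1<v_0(w^-)<v_0(w^0)<\theta_2$. Up to the errors \eqref{eq:err}, $\nu(\theta_1)\ge F(T^-)$ and $\nu(\theta_2)\le F(T)$. Otherwise $\theta_2>v_R$, and we can arrange that $\theta_1<v_+(w^0)<v_+(w^-)<\theta_2$. Then $\nu(\theta_1)\ge E(T)$ and $\nu(\theta_2)\le E(T^-)$. In both cases Proposition \ref{prop:local}(iii) gives
\[
\log\frac{\nu(\theta_1)}{\nu(\theta_2)}\ge\eps^{-1}e^{-T}-o(1).
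\]
Finally, $\eps^{-1}e^{-T}\ge\eps^{-\zeta}\to\infty$.
\end{proof}

For $\mu<\mu_c$, define $\hat w$ by $\Lambda(\hat w)=\mu$, and define the \emph{gap}
\[
\mathcal G_\mu=\bigl(\max\{v_*,v_0(\hat w)\},\ v_+(\hat w)\bigr).
\]
In type I with $\mu=\infty$ we take $\hat w=w_s$. In type II with $\mu\ge\mu_c$ the gap is empty.

\begin{corollary}\label{cor:amp}
Assume (A1)--(A3) and \eqref{eq:limit}, and let $\theta\in(v_*,v_+(w_b))$. If $\theta\in\mathcal G_\mu$, the amplitude of the excursions that reach $\theta$ converges in probability to $v_+(\hat w)$. If $\theta$ lies outside the closure of $\mathcal G_\mu$, it converges in probability to $\theta$.
\end{corollary}

\begin{proof}
The tail of the amplitude distribution is $\nu(\theta')/\nu(\theta)$. In the first case, apply Theorem \ref{thm:main}(b) for $\theta'<v_+(\hat w)$, and (a) or (c) for $\theta'>v_+(\hat w)$. In the second case, apply (c).
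\end{proof}

\subsection{Type I excitability}
The repelling branch leads into the saddle, so $\mu_c=\infty$ and the gap never closes. It always contains $(v_s,v_+(w_s))$. Spikes nevertheless start at the bottleneck, which lies below the saddle since $w_b<w_r<w_s$. This agrees with the location of initiation found numerically in \cite{Newby}. For finite $\mu$ a typical spike leaves the branch at $\hat w<w_s$, and its amplitude $v_+(\hat w)$ is larger than the value $v_+(w_s)$ reached from the saddle.

\subsection{Type II excitability}
Since $\lambda=g_{\K}(v-v_{\K})\omega'(v)$ on the middle branch, the critical constant is
\begin{equation}\label{eq:muc}
\mu_c=\int_{v_0(w_b)}^{v_R}\frac{g_{\K}(v-v_{\K})\,\omega'(v)^2}{g(v,\omega(v))}\,dv .
\end{equation}
Note that $\beta\log M\to\mu$. If $\mu<\mu_c$, all levels in the gap define the same firing rate up to a factor $1+o(1)$, and the spikes have one amplitude. As $\mu$ increases to $\mu_c$, both edges of the gap tend to $v_R$. For $\mu\ge\mu_c$, a typical excursion that reaches a level in the range of action potentials barely exceeds it.

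The theorem also describes the order of limits used in \cite{NBK,Newby}, where $\eps\to0$ with $\beta$ fixed.

\begin{corollary}\label{cor:fixed}
Assume (A1)--(A3) for a type II neuron, and let $v_*<\theta_1<\theta_2<v_+(w_b)$. Then
\[
\liminf_{\eps\to0}\ \eps\log\frac{\nu(\theta_1)}{\nu(\theta_2)}=\exp\Bigl\{-\frac{\Lambda_{12}+o(1)}\beta\Bigr\}\qquad\text{as }\beta\to0,
\]
and the same holds for the upper limit.
\end{corollary}

\begin{proof}
Suppose this fails along $\beta_j\to0$. Choose $\eps_j$ that nearly realizes the lower or upper limit, and is so small that \eqref{eq:limit} holds with $\mu=\infty$. This contradicts Theorem \ref{thm:main}(c).
\end{proof}

\section{Discussion}
In the regime \eqref{eq:limit}, initiation has one mechanism in both types of neuron. The potassium channels first close until $w=w_b$, and a sodium fluctuation then lifts the voltage to the middle branch. Both costs are positive. In particular $W_*$ is strictly smaller than the frozen barrier $U(v_0(w_r),w_r)$, which confirms that the breakdown of fast--slow analysis reported in \cite{NBK} persists as $\beta\to0$.

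The two types differ only in the total repulsion $\mu_c$ available beyond the bottleneck. A saddle supplies an infinite amount, while a type II neuron has a finite amount. The bottleneck serves as a saddle precisely when $\mu_c/\beta$ exceeds $\log(1/\eps)$ to leading order. Corollary \ref{cor:fixed} quantifies the flat region seen in \cite{Newby}. It also shows that, for two given levels and small fixed $\beta$, the weak noise limit assigns them different exponents. An intrinsic firing rate appears when the two limits are taken together.

The transition need not occur at extreme parameter values. Take the type II parameters of \cite{Newby}, with the potassium rates oriented so that depolarization opens the channels. A rough quadrature of \eqref{eq:muc} over the whole middle branch gives about $0.25$, which bounds $\mu_c$ from above, while $\beta\log M\approx0.15$. This comparison is only an illustration, since the theorem is asymptotic.

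We have not treated the borderline case $\Lambda_{12}=\mu<\infty$, and we have not computed the prefactor of the rate. Another open problem is the extension to the Hodgkin--Huxley model. The argument of Section \ref{sec:strip} makes little use of the number of slow variables, but the location of the bottleneck would no longer be given by a one-dimensional formula.

\appendix

\section{Paths with small noise}\label{app:noise}
Starting at a stopping time, let
\[
\xi_t=\int_0^t\Bigl(\frac nN-x_\infty(V)\Bigr)f_{\Na}(V)\,ds,\qquad \dot{\bar w}=\beta g(V,\bar w),\quad\bar w(0)=w(0).
\]
Thus $dV=f(V,w)\,dt+d\xi$. The noise is \emph{$\delta$-small} on a time interval if
\[
|w-\bar w|\le\delta\qquad\text{and}\qquad|\xi_{t'}-\xi_t|\le\delta(1+t'-t)\quad\text{for all }t<t'
\]
in that interval.

\begin{lemma}\label{lem:noise}
For each small $\delta$ there is $c>0$ such that, for small $\eps$, the noise fails to be $\delta$-small on $[0,t]$ with probability at most $(1+t)e^{-c/\eps}$.
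\end{lemma}

\begin{proof}
Take $|p|=c'\delta$ with $c'$ small. Since $H-fp\le Cp^2$, the computation in Lemma \ref{lem:test} shows that $\exp\{(p\xi_s-|p|\delta s)/\eps+nz(V,p)\}$ is a supermartingale. Hence $|\xi_s|$ ever exceeds $\delta/2+\delta s$ with probability at most $Ce^{-c'\delta^2/2\eps}$. Apply this from each point of a time grid of mesh $\delta/C$, and use that $\xi$ is Lipschitz.

The process $D=w-\bar w$ has drift $-\beta(a_{\K}+b_{\K})D$. Its jumps have size $1/M$ and total rate at most $M\beta(a_{\K}+b_{\K})$. For $Z=e^{\pm\delta MD/2}$ we get $\LL Z\le M\beta(a_{\K}+b_{\K})(\mp\delta D/2+\delta^2/4)Z$. This is negative when $\pm D>\delta/2$, so $\LL Z\le CMe^{M\delta^2/4}$ everywhere. Dynkin's formula bounds the probability that $\pm D$ reaches $\delta$ by $C(1+Mt)e^{-M\delta^2/4}$.
\end{proof}

Small noise implies a \emph{crossing rule}. Suppose that $f(V,w)\ge2\delta$ whenever $V$ is in a given interval. Then, inside that interval, $V(t')-V(t)\ge\delta(t'-t)-\delta$. So $V$ cannot descend by more than $\delta$ there, and it leaves in a bounded time. The symmetric statement holds if $f\le-2\delta$.

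\begin{lemma}\label{lem:paths}
Fix a small $\delta_1>0$ and $w'\in(w_L^+,w_e)$. If $\delta$, and then $\beta$, is small enough, the following hold as long as the noise is $\delta$-small.
\begin{enumerate}
\item[(a)] Suppose that at some time $w\ge w_L+\delta_1$, and either $V\le v_0(w)-\delta_1$ or $w\ge w_R+\delta_1$. From then on, $V$ cannot gain more than $\delta$ while above $v_L$. After a time $O(1/\beta)$ the state is within $\delta_1$ of rest.
\item[(b)] If $w_L<w\le w_R-\delta_1$ and $V\ge v_0(w)+\delta_1$, then $V$ exceeds $v_+(w)-\delta_1$ within a bounded time.
\item[(c)] If $\bar w\ge w'$ and $V\le v_+(w')$, then $V$ stays below $v_+(w')+\delta_1$. Once it has visited $v_L$, it does not exceed $v_L+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a bounded time $\bar w$ moves by $O(\beta)$, so (b) follows from the crossing rule.

For (a), take $\delta\ll\delta_2\ll\delta_1$. The crossing rule brings $V$ within $\delta_2$ of $v_-(\bar w)$ in a bounded time, with no gain larger than $\delta$ on the way down. It keeps $V$ there, and hence below $v_L$, while $\bar w$ stays away from $w_L$. Then $\dot{\bar w}=\beta[g(v_-(\bar w),\bar w)+O(\delta_2)]$, and $g(v_-(w),w)$ has the sign of $w_r-w$. So $\bar w$ does stay away from $w_L$, and it enters and remains in a small neighborhood of $w_r$.

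For (c), choose a small $\delta_2$ such that $g(v,w')>0$ for $v\ge v_0(w')-\delta_2$. As long as $V$ is above this level, $\bar w\ge w'$. Hence $f\le-2\delta$ above $v_+(w')+\delta_1/2$, and the crossing rule applies. As soon as $V\le v_0(w')-\delta_2$, part (a) applies with a smaller $\delta_1$.
\end{proof}

\section{The barrier}\label{app:barrier}
Put $\bar p^+=\bar p$ where $f<0$, and $\bar p^+=0$ elsewhere.

\begin{lemma}\label{lem:climb}
Let $\kappa>0$, $v\le v'<v_{\Na}$ and $I_N(v',w^0)>0$. From $(v,w^0)$, the voltage reaches $v'$ within a bounded time with probability at least
\[
\exp\Bigl\{-\frac1\eps\Bigl(\int_v^{v'}\bar p^+(u,w^0)\,du+\kappa\Bigr)\Bigr\}
\]
for small $\eps$, uniformly on compact sets of such $(v,v',w^0)$.
\end{lemma}

\begin{proof}
Take $S=S(u)$ with $S'=\bar p^+(\cdot,w^0)+\kappa/C$ on $[v_{\K},v']$. Then $H(u,w,S')\ge2c>0$ for $|w-w^0|\le\delta$, if $\delta$ is small. By Lemma \ref{lem:test}, $e^{-ct/\eps}\Psi_S$ is a submartingale until $V=v'$ or $|w-w^0|>\delta$. Stop it also at a large fixed time $t_1$. The probability of $\delta M$ potassium jumps before $t_1$ is at most $(C\beta)^{\delta M}$, which is smaller than $e^{-C'/\eps}$ for every $C'$. Hence the paths that reach $v'$ by time $t_1$ account for at least half of the initial value of $\Psi_S$.
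\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:global}]
(i) It suffices to show that, from any state, $\mathcal R$ is reached in time $O(1/\beta)$ with probability at least $e^{-\kappa/2\eps}$. We can then iterate, since $1/\beta=e^{o(1/\eps)}$.

Take $\delta_1$ small. If the state satisfies the hypothesis of Lemma \ref{lem:paths}(a), that lemma and Lemma \ref{lem:noise} suffice. Otherwise either $V\ge v_R$, or $f\ge-C\delta_1$ on $[V,v_R]$. In the second case Lemma \ref{lem:climb} brings $V$ to $v_R$ with probability at least $e^{-\kappa/4\eps}$.

Now start from $V\ge v_R$ with $\delta$-small noise. By (A2) there is $\delta_2>0$ such that $g\ge c$ for $v\ge v_R-2\delta_2$ and $w\le w_R+2\delta_2$. Thus $\bar w$ increases until, within time $O(1/\beta)$, either $w\ge w_R+\delta_2$ or $V=v_R-2\delta_2$. In the latter case $V$ has descended through $[v_R-\delta_2,v_R]$, which forces $\bar w\ge\omega(v_R-\delta_2)-C\delta$. In both cases Lemma \ref{lem:paths}(a) applies, if $\delta$ is small.

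(ii) Let $\kappa'>0$ be small. Define $S_1(w)$ by $S_1(w_r)=0$ and $S_1'=(1-\kappa')\Phi'$, with $\Phi'$ truncated at $\pm1/\kappa'$. Let $K_0$ exceed the maximum of $\bar p$ between the lower and middle branches for $w\le w_r$. Put
\[
\tilde U=\int_{v_-(w)}^v\min(\bar p,K_0)\,du\quad(v\ge v_-),\qquad \tilde U=c_2(v-v_-(w))^2\quad(v\le v_-),
\]
with $c_2$ small. On the closure of $\mathcal D$, we have $H(v,w,(1-\kappa')\tilde U_v)<0$ unless $s:=|v-v_-(w)|$ vanishes. Let
\[
\Psi=\Psi_{S_1}+\Psi_{S_2},\qquad S_2=S_1+(1-\kappa')\tilde U-\delta_3 .
\]

Fix a small $\delta'$. For $|w-w_r|\ge\delta'$ we have $h(v_-(w),w,S_1')\le-c$. So there is $\delta_4\le\delta'$ such that $\LL\Psi_{S_1}\le-c\beta\Psi_{S_1}/\eps$ if, in addition, $s\le\delta_4$. Choose $\delta_3>0$ with $(1-\kappa')\tilde U\ge2\delta_3$ for $s\ge\delta_4$, and $\delta_5>0$ with $\tilde U\le\delta_3/2$ for $s\le\delta_5$. By Lemma \ref{lem:test}, $\LL\Psi_{S_2}\le-c\Psi_{S_2}/\eps$ for $s\ge\delta_5$.

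For $s\ge\delta_4$, the term $\Psi_{S_1}$ is exponentially smaller than $\Psi_{S_2}$. For $s\le\delta_5$, we have $\Psi_{S_2}\le Ce^{-\delta_3/2\eps}\Psi_{S_1}=o(\beta)\Psi_{S_1}$. It follows that $\LL\Psi\le0$ in $\mathcal D$, except where $|w-w_r|\le\delta'$ and $s\le\delta_4$. On that set and on $\mathcal R$, both $\Psi$ and $\LL\Psi$ are at most $e^{\kappa'/\eps}$, if $\delta'$ and $\mathcal R$ are small.

Let $n_t$ be the mean number of attempts by time $t$. Dynkin's formula, applied between each return to $\mathcal R$ and the next attempt, gives
\begin{equation}\label{eq:count}
\mathbb E\sum_{\text{attempts by time }t}\Psi(\text{starting point})\le e^{\kappa'/\eps}(t+n_t+1).
\end{equation}
We now bound $\Phi+\tilde U$ at the possible starting points. At $w=w_1$ it exceeds $W_*$. At $v=\theta_0$ with $w\le w_r$ it exceeds $W_*$, by the definition of $v_*$. At $v=\theta_0$ with $w\ge w_r$ it is at least $U(\theta_0,w_r)>W_*$, by the monotonicity of $\bar p$ and $v_-$. At $v=v_0(w)-r$ it is at least $W(w)-Cr^2$. By (A3) and compactness, it is therefore at least $W_*+2c_0$ off the gate, for all small $r$. Since $S_2\to\Phi+\tilde U$ uniformly as $\kappa',\delta_3\to0$, inequality \eqref{eq:count} gives both bounds.

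(iii) We first move $w$ from $\mathcal R$ to $w_b$. Take $S=S(w)$ with $S(w_r)=0$ and $S'=\min(\Phi',0)-\kappa'$ near $[w_b,w_r]$. There is $\delta'>0$ such that $h(v,w,S')\ge c$, and hence $\LL\Psi_S\ge0$, while $|v-v_-(w)|\le\delta'$.

Let $\mathbb Q$ be the law with density $\Psi_S(t)\Psi_S(0)^{-1}\exp\{-\int_0^t\LL\Psi_S/\Psi_S\}$. It leaves the sodium rates unchanged and multiplies the potassium rates by $e^{\pm\varphi S'+O(\eps)}$. By convexity $S'\partial_ph\ge h$, so the $\mathbb Q$-drift of $w$ is at most $-c\beta$ in this region. The martingale part of $w$ has variance $O(1/M)$ over times $O(1/\beta)$.

The bound on $\xi$ in Lemma \ref{lem:noise} does not involve the potassium rates, so it holds under $\mathbb Q$. So does the bound $(C\beta)^{\delta M}$ on the probability that $w$ moves by $\delta$ in a given bounded time. With $\mathbb Q$-probability tending to one, the crossing rule therefore keeps $V$ within $\delta'$ of $v_-(w)$, provided $\mathcal R$ is small, and $w$ reaches $w_b$ in time $O(1/\beta)$. On this event the density is at most $e^{(\Phi(w_b)+C\kappa')/\eps}$. Its probability under $\PP$ is thus at least $\frac12e^{-(\Phi(w_b)+C\kappa')/\eps}$.

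Next, $f(\cdot,w_b)>0$ between the middle and upper branches. By Lemma \ref{lem:climb}, the voltage goes on to $\theta$ with probability at least $e^{-(U(v_0(w_b),w_b)+2\kappa')/\eps}$. Together with (i), this shows that every time interval of length $2e^{\kappa'/\eps}$ contains an upcrossing with probability at least $e^{-(W_*+C\kappa')/\eps}$. Since $\kappa'$ is arbitrary, (iii) follows.
\end{proof}

\end{document}
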